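\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\F}{\mathbb{F}}
\newcommand{\mPr}{{\bf P}}
\newcommand{\E}{{\bf E}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\dis}{\operatorname{dis}}
\newcommand{\Enc}{\operatorname{Enc}}

\begin{document}

\title{Polynomial-Factor Hardness of Quadratic Programming\\
and Positive 0-1 Polynomial Programming under ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study two nonlinear programs with 0-1 constraint matrices. The first maximizes a sum of squares of non-negative real variables subject to linear equations. The second maximizes a polynomial of sufficiently large constant degree, with 0-1 coefficients and 0-1 variables, subject to polynomially many disjoint cardinality constraints. Assuming the Exponential Time Hypothesis (ETH), we show that neither can be approximated in polynomial time to within a factor $N^{c}$, where $N$ is the input length and $c>0$ is an absolute constant.

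Both results come from a verifier for 3SAT. On a formula with $\nu$ clauses, and for some $k\le \nu/\log^2\nu$, it tosses $O(k)$ coins, adaptively reads a constant number of $O(k)$-bit cells, and has completeness $1/2$ and soundness error $2^{-\Omega(k)}$. It stores data in permutations, which it tests with the help of the polynomial Freiman--Ruzsa theorem.
\end{abstract}

\section{Introduction}

This paper concerns the approximability of two classes of programs. The first is the quadratic program over real variables
\[
\text{(QP)}\qquad \max\ \sum_{j\in J} z_j^2 \qquad \text{subject to}\qquad Az={\bf 1},\quad z\ge 0,
\]
where $A$ is a 0-1 matrix with no zero column and $J$ is a subset of the variables. The second is the 0-1 program
\[
\text{(PP$_q$)}\qquad \max\ \sum_{e\in H}\ \prod_{v\in e}x_v \qquad\text{subject to}\qquad \sum_{v\in G_i}x_v\le W\ \ (i=1,\dots,p),\quad x\in\{0,1\}^n,
\]
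where $H$ is a $q$-uniform hypergraph and $G_1,\dots,G_p$ is a partition of the variables. With a linear objective, the first would be a linear program and the second would be solved by sorting. Throughout, $N$ denotes the input length.

The known algorithms for programs of this kind lose a power of the number of variables. Kapoor and Kaul~\cite{KK} round a second-order cone relaxation of the positive 0-1 quadratic program with boundedly many packing constraints (PIQP). Up to logarithms they obtain the factor $a_{max}\sqrt n$, where $a_{max}$ is the largest constraint coefficient. The factor is $n^{2/5+\epsilon}$ for quadratic knapsack~\cite{Tay} and $n^{1/4+\epsilon}$ for the dense $k$-subgraph problem~\cite{BCCFV}. Larger powers are lost for hypergraph objectives~\cite{CDKKR,Tay2}. Continuous quadratic programming over a polytope also has a polynomial-factor approximation~\cite{Ye,Vav}. We ask whether such losses are necessary.

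Bellare and Rogaway~\cite{BR} and Feige and Lov\'asz~\cite{FL} showed that quadratic programming is hard to approximate within $2^{\log^{\epsilon}N}$, for some $\epsilon>0$, unless NP has quasi-polynomial algorithms. Their method turns a proof system with few queries into a quadratic program, and the error of the proof system determines the gap. A polynomial gap would follow from the sliding scale conjecture of~\cite{BGLR}, which asks for a constant number of queries, an alphabet of polynomial size and polynomially small error. With constantly many queries the known error is $2^{-\log^{1-\epsilon}N}$~\cite{DFKRS}, and polynomially small error is known with $(\log\log N)^{O(1)}$ queries~\cite{DHK}. Both give gaps of $N^{o(1)}$.

The closest earlier work is that of Dinur~\cite{Din16}, who assumes the gap version of ETH. She shows that for every polynomial running time there is a $c>0$ such that label cover cannot be approximated within $N^c$ in that time. However, $c$ tends to zero as the degree of the running time grows, so no fixed exponent is excluded for all polynomial-time algorithms. For the dense $k$-subgraph problem, ETH excludes the factor $n^{1/(\log\log n)^{O(1)}}$~\cite{Man}. Polynomial gaps for that problem are known against the sum-of-squares hierarchy~\cite{JPRX}, and are otherwise taken as a hypothesis, as in~\cite{LMT}.

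\subsection{Our Results and an Outline}

ETH states, in an equivalent form~\cite{IPZ}, that satisfiability of 3-CNF formulas with $\nu$ clauses cannot be decided in time $2^{\epsilon\nu}$ for some $\epsilon>0$.

\begin{theorem}\label{thm:qp}
Assume ETH. There is an absolute constant $c>0$ such that no polynomial-time algorithm approximates {\rm QP} to within a factor $N^c$.
\end{theorem}

The minimum of the objective is zero on our instances. So the theorem also holds when error is measured relative to the range of the objective, as in~\cite{BR}.

\begin{theorem}\label{thm:pp}
Assume ETH. There are absolute constants $q$ and $c>0$ such that no polynomial-time algorithm approximates {\rm PP}$_q$ with $W=1$ to within a factor $N^c$. For each fixed $\beta\in(0,1)$ the same holds for instances with $W\ge n^{1-\beta}$, with an exponent $c>0$ that depends on $\beta$.
\end{theorem}

For $W=1$, PP$_q$ is a maximum constraint satisfaction problem of arity $q$ with alphabets $G_i$. To our knowledge, a fixed polynomial factor had not been excluded for either problem under a standard worst-case hypothesis. Both theorems follow from an unconditional statement.

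\begin{theorem}\label{thm:ver}
For every constant $a\ge1$ there are constants $q_0$ and $\delta>0$ and a polynomial-time verifier with the following behavior. Given a 3-CNF formula with $\nu$ clauses, $\nu$ sufficiently large, it computes an integer $k$ with $\sqrt\nu\le k\le\nu/\log^a\nu$. It then tosses $O(k)$ coins and adaptively reads at most $q_0$ cells of a proof, each of $O(k)$ bits. If the formula is satisfiable, some proof is accepted with probability at least $1/2$. Otherwise every proof is accepted with probability at most $2^{-\delta k}$.
\end{theorem}

These results do not cover PIQP with boundedly many constraints, or the dense $k$-subgraph problem. Theorem~\ref{thm:qp} uses equations and real variables, and Theorem~\ref{thm:pp} uses a large constant degree and many constraints. Theorem~\ref{thm:ver} is not the sliding scale conjecture either, since our verifier is adaptive, has imperfect completeness and gives a reduction of subexponential size. We do not estimate $c$.

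The construction has two parts.
\begin{enumerate}
\item A string is a rearrangement of its sorted version, which has a very short description. So a string can be stored as a permutation. A permutation $\pi$ of $t$ points holds about $t\log t$ bits, while the table $z\mapsto z\circ\pi$ on $\{0,1\}^t$ has addresses and entries of only $t$ bits. We test this table with constantly many queries and error $2^{-\Omega(t)}$. This lets a verifier with $O(k)$ coins sample from a string that is much longer than $k$, with no loss in the exponent of the error.
\item The gain in the first part is less than $\log k$. An agreement test on intersections of pseudorandom sets raises it to any fixed power of $\log k$, which pays for the overhead of the PCP theorem.
\end{enumerate}
Several ideas are borrowed. Guessing a histogram and storing the remaining information in a permutation appears in the exact lower bounds of Cygan et al.~\cite{Cyg}. Testing sums and products comes from the long code~\cite{BGS}, and the additive-combinatorial analysis of vector-valued linearity tests is due to Samorodnitsky~\cite{Sam}. Lemma~\ref{lem:norm} is related to the stability theorems of Farah~\cite{Far}. The second part adapts the transitivity arguments of Raz and Safra~\cite{RS} and of Dinur and Manurangsi~\cite{DM}.

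Section~2 fixes the parameters and collects tools. Section~3 gives the first part of the construction. Section~4 describes and analyzes the verifier and derives the two hardness theorems. The appendix proves a sampling bound.

\section{Preliminaries}

\subsection{Preliminaries-A}

Logarithms are to base 2. We start from the PCP theorem of quasi-linear size.

\begin{theorem}[\cite{BS,Din07}]\label{thm:pcp}
There are constants $C_0,e_0,\gamma>0$, a finite alphabet $\Gamma$, and a polynomial-time reduction with the following property. It maps a 3-CNF formula with $\nu$ clauses to permutations $\sigma_1,\dots,\sigma_{e_0}$ of $[m]$, where $\nu\le m\le\nu\log^{C_0}\nu$, and constraints
\[
(x_i,x_{\sigma_e(i)})\in R_{e,i}\qquad (e\in[e_0],\ i\in[m])
\]
on $x\in\Gamma^m$. If the formula is satisfiable, some $x$ satisfies all constraints. Otherwise every $x$ violates at least $\gamma m$ of them.
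\end{theorem}

The usual statement produces a regular constraint graph of constant degree. The directed edges of such a graph split into permutations by K\"onig's theorem.

Given the constant $a$, put $d=10\lceil C_0+a\rceil$. Let $D$ be the largest power of two not exceeding $(\log m)^{1/10}$, and define
\[
M_j=m/D^j,\qquad k=\lfloor M_{d+3}\rfloor,\qquad h=\lceil k/D\rceil,\qquad \ell=2D^4 .
\]
For large $\nu$ we have $\sqrt\nu\le k\le\nu/\log^a\nu$. Implied constants may depend on $a$.

A \emph{proof} is an array of cells of $O(k)$ bits each. Addresses are arbitrary strings of polynomial length. A malformed cell is read as a default value of the required type.

\paragraph{Large events.}
To prove soundness we consider a sequence of formulas and proofs with $k\to\infty$, and all asymptotic notation refers to this sequence. An event is \emph{large} if its probability is $2^{-o(k)}$, and \emph{negligible} if its probability is $2^{-\Omega(k)}$. We say that $Y=o(M)$ on an event if the maximum of $Y$ over that event is $o(M)$. To \emph{refine} a large event $E$ is to replace it by a large sub-event. We refine a bounded number of times, using three rules.

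\begin{itemize}
\item[(R1)] For a random variable $\zeta$, discard the points of $E$ at which $\mPr[E\mid\zeta]<\mPr[E]/2$. At least half of $E$ remains, and it is large conditionally on each value of $\zeta$ that occurs on it. A statement about large events can then be applied to each such value separately. The resulting $o(\cdot)$ bounds are uniform in $\zeta$, because the statement applies in particular to the sequence of worst values.
\item[(R2)] A random variable with $2^{o(k)}$ values can be made constant, by the pigeonhole principle.
\item[(R3)] If the event $Y>\theta$ is negligible for every fixed $\theta>0$, we can refine so that $Y=o(1)$, by letting $\theta$ tend to zero slowly enough.
\end{itemize}

\subsection{Preliminaries-B}

We write $|u|$ for the Hamming weight of $u\in\F_2^t$ and $uv$ for the coordinatewise product. For sets $A,B\subseteq\F_2^n$, let ${\cal E}(A,B)$ be the number of solutions of $a+b=a'+b'$ with $a,a'\in A$ and $b,b'\in B$.

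\begin{theorem}[Polynomial Freiman--Ruzsa \cite{GGMT}]\label{thm:pfr}
If $A\subseteq\F_2^n$ is non-empty and $|A+A|\le K|A|$, then $A$ is covered by at most $2K^{12}$ cosets of a subspace of size at most $|A|$.
\end{theorem}

\begin{theorem}[Balog--Szemer\'edi--Gowers, see \cite{TV}]\label{thm:bsg}
If $K\ge2$ and ${\cal E}(A,A)\ge|A|^3/K$, then some $A'\subseteq A$ satisfies $|A'|\ge K^{-O(1)}|A|$ and $|A'+A'|\le K^{O(1)}|A'|$.
\end{theorem}

We also use the following standard facts.
\begin{itemize}
\item[(F1)] If $\psi:\F_2^t\to\F_2$ violates $\psi(u+v)=\psi(u)+\psi(v)$ on an $\epsilon$ fraction of pairs, then it differs from a linear function on at most an $\epsilon$ fraction of points~\cite{BCHKS}.
\item[(F2)] If $Z\subseteq\F_2^t$ has $2^{t-o(t)}$ elements, then every vector is $z+z'+e$ with $z,z'\in Z$ and $|e|=o(t)$. Indeed, by the bounded differences inequality, more than half of the cube is within distance $o(t)$ of $Z$, and every vector is a sum of two such points.
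\item[(F3)] There is a constant $\kappa>0$ such that, whenever $SL_3(\mathbb Z)$ acts transitively on a finite set $O$ and $Y\subseteq O$,
\[
\sum_\alpha|\alpha Y\setminus Y|\ge\kappa\min(|Y|,|O\setminus Y|).
\]
Here $\alpha$ ranges over the twelve elementary matrices $I\pm E_{ij}$, $i\ne j$. This is a consequence of property~(T)~\cite{Lub}.
\item[(F4)] Regular expanders of constant degree and constant two-sided spectral gap can be built in polynomial time on any number of vertices (see~\cite{Din07}). Consider a $k$-step walk from a uniform vertex. The number of visits to a fixed set has variance at most a constant times its mean, and it deviates from its mean by $\theta k$ with probability at most $2e^{-\Omega(\theta^2k)}$~\cite{Hea}.
\end{itemize}

Call a random set $T\subseteq[m]$ a \emph{sampler} if
\[
\bigl|\mPr[I\subseteq T]-D^{-|I|}\bigr|\le2^{-4k}\qquad\text{for every } I\subseteq[m].
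\]
The image of a sampler under a fixed permutation is a sampler. The next lemma is proved in the appendix.

\begin{lemma}\label{lem:samp}
A sampler can be generated in polynomial time from $O(k)$ coins. If $T$ is any sampler, $0\le j\le d+1$, and $B\subseteq[m]$ is a fixed set with $|B|\le3M_j$, then
\[
\mPr\Bigl[\,\bigl||B\cap T|-|B|/D\bigr|>3D^{-1/4}M_{j+1}\Bigr]\le2^{-\Omega(k)} .
\]
\end{lemma}

Hence, outside a negligible event, an intersection of $j\le d+2$ independent samplers has size $(1+o(1))M_j$. We will mostly use the lemma in the following form.
\begin{itemize}
\item[(S)] Let $B$ be a random subset of an intersection of $j\le d+1$ independent samplers, and let $T$ be a sampler independent of $B$. After a negligible event is removed, $|B|=o(M_j)$ holds on an event if and only if $|B\cap T|=o(M_{j+1})$ holds on it.
\end{itemize}

\section{A Permutation Approach}

In this section we build a procedure that reads $O(D)$ chosen symbols from each of $h$ stored words of length $\ell$. The words have about $2kD^3$ symbols in total, but the procedure uses $O(k)$ coins and $O(1)$ cells.

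Every call to a procedure has a \emph{name}, which is part of each address that the call reads. The name and the inputs of a call may be random, but they do not depend on the coins tossed inside the call. The events in the statements below may depend on additional coins.

\subsection{Recognizing a Permutation}

Let $\Delta_u$ be the diagonal matrix with diagonal $u\in\F_2^t$. Note that $\rk\Delta_u=|u|$.

\begin{lemma}\label{lem:norm}
Let $X$ be a $t\times t$ matrix over $\F_2$ of rank $t-o(t)$. Let $Z\subseteq\F_2^t$ have $2^{t-o(t)}$ elements, and suppose that for each $z\in Z$ there is a $w$ with $\rk(X\Delta_z+\Delta_wX)=o(t)$, uniformly in $z$. Then there is a permutation $\pi$ of $[t]$ such that, for all $u$ and $w$,
\[
|w+u\circ\pi|\le\rk(X\Delta_u+\Delta_wX)+o(t).
\]
\end{lemma}

\begin{proof}
Adding a matrix of rank $o(t)$ to $X$ changes the ranks in the statement by $o(t)$, so we may assume that $X$ is invertible. The map $\Psi(u)=X\Delta_uX^{-1}$ preserves sums and products, and $\rk\Psi(u)=|u|$. By the hypothesis and (F2), there is an $r=o(t)$ such that every $u$ has a partner $\psi(u)$ with $\rk(\Psi(u)+\Delta_{\psi(u)})\le r$. Subadditivity of rank gives, for all $u$ and $v$,
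\[
|\psi(u+v)+\psi(u)+\psi(v)|\le3r,\qquad |\psi(uv)+\psi(u)\psi(v)|\le3r,\qquad |\psi(u)|\ge|u|-r .
\]
Apply (F1) to each coordinate of $\psi$. We get a linear map $L$ with $\E_v|\psi(v)+L(v)|\le3r$. Averaging the first inequality over $v$ then shows that $|\psi(u)+L(u)|\le9r$ for every $u$. Therefore
\[
|L(uv)+L(u)L(v)|\le30r\qquad\text{and}\qquad|L(u)|\ge|u|-10r .
\]
If a coordinate $L_i$ involves two or more variables, then $L_i(uv)+L_i(u)L_i(v)$ is a non-zero bilinear form, and it equals 1 with probability at least $1/4$. So there are at most $120r$ such coordinates. Taking $u={\bf 1}$ shows that at most $10r$ coordinates $L_i$ are zero. Thus some map $\pi:[t]\to[t]$ has $|L(u)+u\circ\pi|\le130r$ for all $u$.

Taking $u$ to be the indicator of the complement of the image of $\pi$, we see that this image misses at most $140r$ points. So $\pi$ becomes a permutation after $O(r)$ of its values are changed. The lemma follows, since $|w+\psi(u)|\le\rk(\Psi(u)+\Delta_w)+r$.
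\end{proof}

Let $\Omega$ be an alphabet of $O(D)$-bit strings. Let ${\cal P}$ be the projective plane over a prime field, chosen so that $g=|{\cal P}|$ is $\Theta(D)$ and at least $4\log|\Omega|$. The greedy Gilbert--Varshamov construction gives, in time $2^{O(D)}$, a code $\Enc:\Omega\to\F_2^{\cal P}$ of distance at least $g/5$. We apply it to strings symbol by symbol.

Put $t=hg=\Theta(k)$ and identify $[t]$ with $[h]\times{\cal P}$. The group $SL_3(\mathbb Z)$ acts 2-transitively on ${\cal P}$, and it acts on $[t]$ through the second factor.

\paragraph{Procedure {\sc Perm}.}
The inputs are $U,\tilde U\in\Omega^h$. Under the given name the proof holds two tables $f,\bar f:\F_2^t\to\F_2^t$.
\begin{enumerate}
\item Choose $v,v',z\in\F_2^t$ uniformly. Check that $f(v+v')=f(v)+f(v')$ and $\bar f(f(v))=v$.
\item Form the fourteen pairs
\[
(\Enc\tilde U,\Enc U),\qquad (z,f(z)),\qquad (z\circ\alpha,\ f(z)\circ\alpha),
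\]
where $\alpha$ ranges over the elementary matrices.
\item For each of these pairs $(u,w)$, check that
\[
f(uv)=w\,f(v)\qquad\text{and}\qquad f(({\bf 1}+u)v)=({\bf 1}+w)\,f(v).
\]
\end{enumerate}

Suppose that $\tau$ is a permutation of $[h]$, that $f(z)=z\circ(\tau\times{\rm id})$, and that $\bar f=f^{-1}$. Then {\sc Perm} accepts all inputs that satisfy $U_i=\tilde U_{\tau(i)}$ for every $i$. The next lemma is the converse.

\begin{lemma}\label{lem:perm}
Suppose that a call to {\sc Perm} accepts on a large event $E$. Then there is a map $\tau:[h]\to[h]$, determined by the name, such that on a large sub-event $U_i=\tilde U_{\tau(i)}$ for all but $o(h)$ indices $i$.
\end{lemma}

\begin{proof}
By (R1) we may fix the name, and with it $f$ and $\bar f$.

\emph{Step 1: $f$ is affine on a large set.}
By (R1) we may assume that $E$ is large conditionally on each $v$ that occurs on it. Let $G$ be the graph of $f$, and let $A\subseteq G$ consist of the points $(v,f(v))$ for these $v$. There are $2^{2t-o(t)}$ pairs in $A\times G$ whose sum lies in $G$. Two applications of Cauchy--Schwarz give
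\[
{\cal E}(A,G)\ge2^{3t-o(t)},\qquad {\cal E}(A,A)\ge{\cal E}(A,G)^2/{\cal E}(G,G)\ge2^{3t-o(t)} .
\]
By Theorems~\ref{thm:bsg} and~\ref{thm:pfr}, some coset of a subspace $H$ with $|H|\le2^t$ contains $2^{t-o(t)}$ points of $A$. These points have distinct first components, so $H$ has only $2^{o(t)}$ elements with first component zero. Hence the coset is covered by $2^{o(t)}$ graphs of affine maps, and one of these graphs contains $2^{t-o(t)}$ points of $A$.

We may therefore refine $E$ so that $f(v)=Xv+v_0$ on it, for a fixed matrix $X$ and a fixed vector $v_0$. The check $\bar f(f(v))=v$ shows that $f$ is injective on the values of $v$ that occur. Thus $\rk X=t-o(t)$.

\emph{Step 2: the pairs are related by one permutation.}
Apply (R1) with $\zeta$ consisting of all coins except $v$, and fix a value of $\zeta$ that occurs. This fixes the fourteen pairs. For such a pair $(u,w)$ we have $w\,(Xv+v_0)=f(uv)$ for a $2^{-o(t)}$ fraction of all $v$. By averaging, we can fix $v$ on the support of $u$ and retain this fraction. The right side is then constant. So the submatrix of $X$ with rows $\{i:w_i=1\}$ and columns $\{j:u_j=0\}$ takes one value on a $2^{-o(t)}$ fraction of its domain, and it has rank $o(t)$.

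The other check gives the same bound for rows $\{i:w_i=0\}$ and columns $\{j:u_j=1\}$. The matrix $X\Delta_u+\Delta_wX$ has entries $X_{ij}(u_j+w_i)$, so it consists of exactly these two submatrices and has rank $o(t)$.

The set $Z$ of values of $z$ that occur on $E$ has size $2^{t-o(t)}$. Lemma~\ref{lem:norm} gives a fixed permutation $\pi$ such that, on $E$, all fourteen pairs satisfy
\begin{equation}\label{eq:pairs}
|w+u\circ\pi|=o(t).
\end{equation}

\emph{Step 3: $\pi$ moves whole blocks.}
By \eqref{eq:pairs}, $|z\circ\pi\circ\alpha+z\circ\alpha\circ\pi|=o(t)$ for $z\in Z$. By (F2) this holds for all $z\in\F_2^t$. Averaging over $z$ shows that $\pi\circ\alpha$ and $\alpha\circ\pi$ differ at $o(t)$ points.

For $i\in[h]$ define
\[
Y_i=\{(s,\pi(i,s)):s\in{\cal P}\}\subseteq{\cal P}\times([h]\times{\cal P}).
\]
For the diagonal action we have $\sum_i\sum_\alpha|\alpha Y_i\setminus Y_i|=o(hg)$. So the inner sum is $o(g)$ for all but $o(h)$ indices $i$. For such an $i$, (F3) applied to each orbit shows that $Y_i$ differs in $o(g)$ points from a union of orbits. By 2-transitivity, each $j\in[h]$ contributes two orbits: the set $\{(s,(j,s)):s\in{\cal P}\}$ of size $g$, and one of size $g(g-1)$. Since $|Y_i|=g$, the union is a single orbit of the first kind. Let $\tau(i)$ be its index $j$, and define $\tau$ arbitrarily on the remaining indices.

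Now $\pi$ and $\tau\times{\rm id}$ differ at $o(t)$ points. Applying \eqref{eq:pairs} to the first pair gives
\[
\sum_i|\Enc U_i+\Enc\tilde U_{\tau(i)}|=o(hg).
\]
Every non-zero term is at least $g/5$, and the lemma follows.
\end{proof}

\subsection{Reading a Stored String}

Let $\F$ be the field with $2^D$ elements. Let $\Sigma$ be an ordered alphabet with $|\Sigma|\le\sqrt k$, and let $\Phi$ be an efficiently computable map from $\Sigma\times\F$ to strings of $O(D)$ bits.

\paragraph{Procedure {\sc Eval}.}
The input is $\xi\in\F^h$.
\begin{enumerate}
\item Read one cell, addressed by the name and $\xi$. It contains a sorted string $y\in\Sigma^h$, given by its histogram, a string $\tilde\xi\in\F^h$, and claimed values $\phi_1,\dots,\phi_h$.
\item Call {\sc Perm} with the same name and with $U_i=(\xi_i,\phi_i)$ and $\tilde U_j=(\tilde\xi_j,\Phi(y_j,\tilde\xi_j))$. If it accepts, return $\phi_1,\dots,\phi_h$.
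\end{enumerate}
The histogram takes $O(\sqrt k\log k)$ bits, so the cell has $O(k)$ bits.

\begin{lemma}\label{lem:eval}
For each name and each $x\in\Sigma^h$, the cells under that name can be filled so that {\sc Eval} always accepts and returns $\phi_i=\Phi(x_i,\xi_i)$ for all $i$. Conversely, suppose that a call accepts on a large event. Then there is an $x\in\Sigma^h$, determined by the name, such that on a large sub-event $\phi_i=\Phi(x_i,\xi_i)$ for all but $o(h)$ indices $i$.
\end{lemma}

\begin{proof}
For the first part, let $y$ be $x$ in sorted order, and fix a permutation $\tau$ with $x_i=y_{\tau(i)}$. Put $\tilde\xi_{\tau(i)}=\xi_i$ and use the tables of $\tau$ in {\sc Perm}.

For the converse, note that there are $2^{o(k)}$ histograms. By (R1) and (R2) we may assume that $y$ is determined by the name. Take $\tau$ from Lemma~\ref{lem:perm} and put $x_i=y_{\tau(i)}$. The equality $U_i=\tilde U_{\tau(i)}$ implies $\phi_i=\Phi(x_i,\xi_i)$.
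\end{proof}

Fix $b=O(D)$. We want to read the positions $\rho_i\in[\ell]^b$ from a word $x_i\in\Gamma^\ell$. The list $\rho_i$ may need $\Theta(D\log D)$ bits, which is too long for an input symbol of {\sc Eval}. We therefore store a second copy of the words together with the lists, and compare the two copies by fingerprints.

Identify $\Gamma$ and $[\ell]$ with subsets of $\F$. For a tuple $s$ over $\F$, let $P_s$ be the polynomial with coefficient list $s$. All polynomials below have degree less than $2^{D/2}$ when $D$ is large.

\paragraph{Procedure {\sc Read}.}
The name is $V$ and the input is $\rho=(\rho_1,\dots,\rho_h)$.
\begin{enumerate}
\item Choose $\xi\in\F^h$ uniformly.
\item Call {\sc Eval} on $\xi$ with name $V$, alphabet $\Gamma^\ell$, and $\Phi(s,\eta)=P_s(\eta)$.
\item Call {\sc Eval} on $\xi$ with name $(V,\rho)$, alphabet $\Gamma^\ell\times[\ell]^b$, and
\[
\Phi((s,r),\eta)=(P_s(\eta),\ P_r(\eta),\ s|_r).
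\]
\item For each $i$, check that the first component of the $i$th value from step~3 equals the $i$th value from step~2, and that the second component equals $P_{\rho_i}(\xi_i)$. Return the third components.
\end{enumerate}
Both alphabets have size $2^{O(D^4)}\le\sqrt k$, because $D^4\le(\log m)^{2/5}$. The procedure uses $O(k)$ coins and reads $O(1)$ cells.

\begin{theorem}\label{thm:read}
For each name $V$ and each $x\in(\Gamma^\ell)^h$, the cells under the names $V$ and $(V,\rho)$ can be filled so that, for every $\rho$, {\sc Read} always accepts and returns $(x_i|_{\rho_i})_{i\le h}$. Conversely, suppose that a call accepts on a large event. Then there is an $x\in(\Gamma^\ell)^h$, determined by $V$ alone, such that on a large sub-event the $i$th returned value is $x_i|_{\rho_i}$ for all but $o(h)$ indices $i$.
\end{theorem}

\begin{proof}
For the first part, store $x$ under $V$ and $((x_i,\rho_i))_{i\le h}$ under $(V,\rho)$.

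For the converse, apply Lemma~\ref{lem:eval} to both calls. We obtain $x$, determined by $V$, and $((x'_i,\rho'_i))_{i\le h}$, determined by $(V,\rho)$. None of these depends on $\xi$. On the refined event, all but $o(h)$ indices $i$ return $x'_i|_{\rho'_i}$ and satisfy
\[
P_{x_i}(\xi_i)=P_{x'_i}(\xi_i)\qquad\text{and}\qquad P_{\rho_i}(\xi_i)=P_{\rho'_i}(\xi_i).
\]
Given $(V,\rho)$, an index with $(x_i,\rho_i)\ne(x'_i,\rho'_i)$ satisfies both equations with probability at most $2^{-D/2}$, independently of the other indices. For fixed $\theta>0$, the probability that at least $\theta h$ such indices satisfy them is at most $2^h2^{-\theta hD/2}$. This is negligible, since $hD\ge k$ and $h=o(k)$. Rule (R3) completes the proof.
\end{proof}

\section{Randomized Verifier}

\subsection{A Randomized Method}

We now describe the verifier of Theorem~\ref{thm:ver}. It first applies Theorem~\ref{thm:pcp}. It then draws $3d$ independent samplers $T^0_j,T^1_j,S_j$, for $j\in[d]$. With $\sigma_0={\rm id}$, define
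\begin{align*}
V_\epsilon&=T_1^{\epsilon_1}\cap\dots\cap T_j^{\epsilon_j} &&(\epsilon\in\{0,1\}^j,\ 0\le j\le d),\\
V_{e,j}&=\sigma_e(S_1\cap\dots\cap S_j)\cap T^0_{j+1}\cap\dots\cap T^0_d &&(0\le e\le e_0,\ 1\le j\le d).
\end{align*}
The \emph{views} are the sets $V_\epsilon$ with $\epsilon\in\{0,1\}^d$ and the sets $V_{e,j}$. We use $V_{e,0}$ as another symbol for the view $V_{0\cdots0}$. Each view is an intersection of $d$ independent samplers.

A \emph{comparison} consists of two views $V,V'$, a set $Z\subseteq V$, a permutation $\sigma$ with $\sigma(Z)\subseteq V'$, and a relation for each $i\in Z$. The relation is to hold between the symbol of $V$ at $i$ and the symbol of $V'$ at $\sigma(i)$. There are $O(1)$ comparisons, of two kinds.
\begin{itemize}
\item \emph{Equality comparisons} have $Z=V\cap V'$, $\sigma={\rm id}$ and the equality relation. There is one for each pair $V_\epsilon,V_{\epsilon'}$ of views whose indices differ in one coordinate, and one for each pair $V_{e,j-1},V_{e,j}$.
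\item \emph{Constraint comparisons} have $V=Z=V_{0,d}$, $V'=V_{e,d}$, $\sigma=\sigma_e$ and the relations $R_{e,i}$. There is one for each $e\in[e_0]$.
\end{itemize}
In an equality comparison, $Z$ is the intersection of $V$ with a sampler independent of $V$, and the same holds for $V'$.

The verifier continues as follows.
\begin{enumerate}
\item Reject unless each view has size within a factor $3/2$ of $M_d$, and the set $Z$ of each equality comparison has size within a factor $3/2$ of $M_{d+1}$. Cut each view, in increasing order, into $h$ \emph{words} of at most $\ell$ points. This is possible because $h\ell\ge2kD^3\ge\frac32M_d$. Pad short words with dummy positions.
\item For each comparison, take a $k$-step walk on an expander with vertex set $Z$. A step at $i$ \emph{visits} the word of $V$ that contains $i$ and the word of $V'$ that contains $\sigma(i)$. Discard the step if either word is visited more than $16D$ times by this walk. Reject if some walk has more than $k/\sqrt D$ discarded steps.
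\item For each view, make one call to {\sc Read}, using the set itself as the name. Request all positions needed by the remaining steps of all walks. Each word needs at most $b=O(D)$ positions, and shorter lists are padded.
\item Accept if every call accepts and the returned symbols satisfy the relation at every remaining step.
\end{enumerate}

The verifier reads $O(1)$ cells and uses $O(k)$ coins. To start a walk with fair coins, it reduces a uniform $k$-bit integer modulo $|Z|$. This increases probabilities by at most a constant factor, which affects none of the bounds below.

\subsection{Analyzing Completeness}

Suppose that $x\in\Gamma^m$ satisfies all constraints. For each set $V$ that can be a view, store $x|_V$ under the name $V$, as in Theorem~\ref{thm:read}. The verifier can then reject only in steps~1 and~2. Step~1 rejects with negligible probability, by Lemma~\ref{lem:samp}.

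For step~2 we use the following inequality, valid when $\lambda>0$ and $0\le\mu\le\lambda$:
\begin{equation}\label{eq:tail}
Y\cdot{\bf 1}[Y>2\lambda]\le2(Y-\mu)^2/\lambda .
\end{equation}
Consider one side $V$ of an equality comparison, so that $Z=V\cap T$ with $T$ independent of $V$. Fix $V$ and one of its words $Q$, and put $Y=|Q\cap T|$. The definition of a sampler gives $\E(Y-|Q|/D)^2\le2\ell/D$. Call $Q$ \emph{heavy} if $Y>2\ell/D$. By \eqref{eq:tail}, the expected number of points of $Z$ in heavy words is at most $4h$. When step~1 passes, each point of $Z$ receives $k/|Z|\le1$ steps on average. So heavy words receive $O(h)$ visits in expectation.

A word that is not heavy receives at most $2k\ell/(D|Z|)\le6D$ visits on average. In a constraint comparison, every word on either side receives at most $k\ell/|Z|\le3D$ visits on average. By (F4) the variance is $O(D)$ in both cases. So \eqref{eq:tail} with $\lambda=8D$ shows that such a word causes $O(1)$ discarded steps in expectation.

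Altogether $O(h)=O(k/D)$ steps are discarded in expectation. By Markov's inequality, step~2 rejects with probability $O(D^{-1/2})$. The verifier therefore accepts with probability $1-o(1)$.

\subsection{Analyzing Soundness}

For partial assignments $f$ and $f'$, let $\dis(f,f')$ be the set of points at which both are defined and they differ.

\begin{lemma}\label{lem:two}
Let $0\le j\le d-1$, let $A\subseteq[m]$ be fixed with $|A|\le2M_j$, and let $T,T'$ be independent samplers. Let $f_T:A\cap T\to\Gamma$ depend only on $T$, and let $f'_{T'}:A\cap T'\to\Gamma$ depend only on $T'$. Suppose that $|\dis(f_T,f'_{T'})|=o(M_{j+2})$ on a large event $E$. Then there is a fixed $x:A\to\Gamma$ such that $|\dis(f_T,x)|=o(M_{j+1})$ on a large sub-event.
\end{lemma}

\begin{proof}
By (R1), assume that $E$ is large conditionally on each $T$ that occurs on it. Let ${\cal N}(T')$ be the set of values of $T$ that occur together with $T'$ on $E$. Let $\hat T$ be an independent copy of $T$, and put $B=\dis(f_T,f_{\hat T})$. Then
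\[
B\cap T'\subseteq\bigl(\dis(f_T,f'_{T'})\cap\hat T\bigr)\cup\bigl(\dis(f_{\hat T},f'_{T'})\cap T\bigr).
\]
In each of these three intersections, the sampler is independent of the disagreement set. Outside a negligible event, each of the three disagreement sets has size at most $3M_{j+2}$. So Lemma~\ref{lem:samp} gives a negligible event $E_0$ outside which
\[
T,\hat T\in{\cal N}(T')\quad\Longrightarrow\quad|B\cap T'|=o(M_{j+3})\quad\Longrightarrow\quad|B|=o(M_{j+2}).
\]

The values $T'$ with $\mPr_T[T\in{\cal N}(T')]\ge\mPr[E]/2$ have total probability at least $\mPr[E]/2$. One of them has $\mPr[E_0\mid T']\le2\mPr[E_0]/\mPr[E]$. Fix it, and draw $T$ and $\hat T$ independently, conditioned to lie in ${\cal N}={\cal N}(T')$. The event $E_0$ is still negligible. Since $|B|\le m$ always, we get $\E|B|=o(M_{j+2})$.

Under this conditional distribution, put $p_i(s)=\mPr[i\in T,\ f_T(i)=s]$ and $p_i=\sum_sp_i(s)$ for $i\in A$. Let $x_i$ maximize $p_i(\cdot)$, and put $r_i=p_i-p_i(x_i)$. Then
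\[
\E|B|=\sum_{i\in A}\Bigl(p_i^2-\sum_sp_i(s)^2\Bigr)\ge\sum_{i\in A}p_ir_i\ge\sum_{i\in A}r_i^2 .
\]
By Cauchy--Schwarz,
\[
\E|\dis(f_T,x)|=\sum_ir_i\le\sqrt{2M_j\,\E|B|}=o(M_{j+1}).
\]
By Markov's inequality, $|\dis(f_T,x)|=o(M_{j+1})$ on at least half of ${\cal N}$ by probability. These values of $T$ form a large event, and $E$ is large conditionally on each of them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ver}]
Only soundness remains. If no constant $\delta>0$ works, there is a sequence of unsatisfiable formulas and proofs, with $k\to\infty$, for which acceptance is a large event. We refine this event and construct an assignment that violates $o(m)$ constraints.

\emph{Step 1: an assignment for each view.}
Apply Theorem~\ref{thm:read} to each call. We obtain assignments $f_\epsilon$ on $V_\epsilon$, for $\epsilon\in\{0,1\}^d$, and $f_{e,j}$ on $V_{e,j}$. Each is determined by its own view. On the refined event, the returned symbols agree with these assignments outside $o(h)$ words. Those words account for $o(h)\cdot O(D)=o(k)$ of the remaining steps, and $o(k)$ steps were discarded.

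Thus, in every comparison, only $o(k)$ steps of the walk land on points where the assignments violate the relation. The set of such points is determined by the samplers, before the walk is chosen. By (F4) and (R3), we may refine so that it has size $o(|Z|)$. This is $o(M_{d+1})$ for equality comparisons and $o(M_d)$ for constraint comparisons.

\emph{Step 2: a global assignment.}
By downward induction on $j$ we construct assignments $f_\epsilon:V_\epsilon\to\Gamma$ for $\epsilon\in\{0,1\}^j$. Each is determined by the $j$ samplers that define $V_\epsilon$, and after refining,
\begin{itemize}
\item[(a)] $|\dis(f_\epsilon,f_{\epsilon'})|=o(M_{j+1})$ whenever $\epsilon,\epsilon'\in\{0,1\}^j$ differ in one coordinate;
\item[(b)] $|\dis(f_\epsilon,f_{\epsilon0})|=o(M_{j+1})$ if $j<d$.
\end{itemize}
Step~1 gives the case $j=d$. Suppose that level $j+1$ is done. For each $\epsilon\in\{0,1\}^j$ in turn, condition on the samplers that define $V_\epsilon$, using (R1). We may assume that $|V_\epsilon|\le2M_j$. Lemma~\ref{lem:two}, applied to $A=V_\epsilon$, $f_{\epsilon0}$ and $f_{\epsilon1}$, gives $f_\epsilon$ satisfying (b).

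To prove (a), let $\epsilon$ and $\epsilon'$ differ in coordinate $i$. Then
\[
\dis(f_\epsilon,f_{\epsilon'})\cap T^0_{j+1}\subseteq
\bigl(\dis(f_\epsilon,f_{\epsilon0})\cap T_i^{\epsilon'_i}\bigr)\cup\dis(f_{\epsilon0},f_{\epsilon'0})\cup\bigl(\dis(f_{\epsilon'},f_{\epsilon'0})\cap T_i^{\epsilon_i}\bigr).
\]
In each intersection the sampler is independent of the disagreement set. By (b), (S) and the induction hypothesis, the right side has size $o(M_{j+2})$. Applying (S) to the left side gives (a).

At level $0$ we obtain a fixed assignment $x\in\Gamma^m$. For $j<d$,
\[
\dis(x,f_{0^{j+1}})\subseteq\bigl(\dis(x,f_{0^j})\cap T^0_{j+1}\bigr)\cup\dis(f_{0^j},f_{0^{j+1}}).
\]
So (b), (S) and induction on $j$ give $|\dis(x,f_{0^d})|=o(M_d)$.

\emph{Step 3: the constraints.}
Put $B_{e,j}=\dis(x,f_{e,j})$, where $f_{e,0}=f_{0^d}$. We have just shown that $|B_{e,0}|=o(M_d)$. For $1\le j\le d$,
\[
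B_{e,j}\cap T^0_j\subseteq\bigl(B_{e,j-1}\cap\sigma_e(S_j)\bigr)\cup\dis(f_{e,j-1},f_{e,j}).
\]
The set $B_{e,j-1}$ is independent of $S_j$, and $B_{e,j}$ is independent of $T^0_j$. By Step~1, (S) and induction on $j$, we get $|B_{e,d}|=o(M_d)$ for $0\le e\le e_0$.

Let $C_e$ be the fixed set of indices $i$ at which $x$ violates $R_{e,i}$. A point of $C_e\cap S_1\cap\dots\cap S_d$ lies in $B_{0,d}$, or lies in $\sigma_e^{-1}(B_{e,d})$, or is a violated point of the $e$th constraint comparison. So this intersection has size $o(M_d)$ on a large event. Applying (S) $d$ times gives $|C_e|=o(m)$. Hence $x$ violates $o(m)$ constraints, which contradicts Theorem~\ref{thm:pcp}.
\end{proof}

\subsection{Hardness of Approximating QP and PP$_q$}

Take the verifier of Theorem~\ref{thm:ver} with $a=2$, and let $R=2^{O(k)}$ be the number of its coin strings. We may assume that it reads no address twice. A \emph{run} $r$ consists of a coin string $\omega(r)$ and a sequence of answers that lead to acceptance. Let $I(r)$ be the set of pairs $(u,s)$ such that $r$ reads the content $s$ at the address $u$. All runs can be listed in time $2^{O(k)}$. We keep only the addresses that occur in them.

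The programs below have length $N\le2^{O(k)}$ and are built in time $2^{O(k)}$. Since $k=o(\nu)$, a polynomial-time algorithm runs on them in time $2^{o(\nu)}$. So it suffices to show that the optima for satisfiable and unsatisfiable formulas are separated by a factor $2^{\Omega(k)}$, which exceeds $N^c$ for some constant $c>0$.

\begin{proof}[Proof of Theorem~\ref{thm:qp}]
Introduce a variable $x_{u,s}\ge0$ for every address $u$ and content $s$, and a variable $y_r\ge0$ for every run. Consider the program
\[
\begin{array}{rll}
\max&\displaystyle\sum_ry_r^2\\[3mm]
\text{subject to}&\displaystyle\sum_sx_{u,s}=1&\text{for every address }u,\\[3mm]
&\displaystyle\sum_{r:\,\omega(r)=\omega}y_r\le1&\text{for every coin string }\omega,\\[4mm]
&\displaystyle y_r+\sum_{s'\ne s}x_{u,s'}\le1&\text{for every run $r$ and every }(u,s)\in I(r).
\end{array}
\]
Slack variables put it in the form QP. The last group of constraints says that $y_r\le x_{u,s}$.

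If the formula is satisfiable, let $x$ encode an honest proof, and set $y_r=1$ exactly for the runs that agree with it. The value is at least $R/2$.

Suppose that the formula is unsatisfiable, and take any feasible point. Put $\mu_\omega=\max\{y_r:\omega(r)=\omega\}$, with $\mu_\omega=0$ if there is no such run. The value is at most $\sum_\omega\mu_\omega$. Form a random proof by filling the cells independently, giving $u$ the content $s$ with probability $x_{u,s}$. On the coin string $\omega$ it is accepted with probability at least $\mu_\omega^{q_0}$. By convexity and soundness,
\[
\Bigl(\frac1R\sum_\omega\mu_\omega\Bigr)^{q_0}\le\frac1R\sum_\omega\mu_\omega^{q_0}\le2^{-\delta k}.
\]
So the value is at most $2^{-\delta k/q_0}R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pp}]
Put $q=q_0+1$ and $W=1$. For each address $u$, the variables $x_{u,s}$ form one group. For each coin string, add $q$ new variables, each in a group of its own. The hyperedge of a run $r$ consists of the variables $x_{u,s}$ with $(u,s)\in I(r)$, filled up to size $q$ with variables of $\omega(r)$. Distinct runs give distinct hyperedges. The objective is monotone, so some optimal solution selects one variable from each group. Its value is $R$ times the largest acceptance probability of a proof. This is at least $R/2$ in one case and at most $2^{-\delta k}R$ in the other.

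For the second statement, let $n_0$ be the number of variables, and put $W=\lceil n_0^{(1-\beta)/\beta}\rceil$. Replace each variable by $W$ copies and each hyperedge by its $W^q$ copies, and give every group capacity $W$. The new instance has polynomial size and $n=n_0W$ variables, so $W\ge n^{1-\beta}$. The value of a solution is $W^q$ times the old objective, evaluated at the fractions of copies selected. That objective is affine in the variables of each group, so its maximum over these fractions is attained at a 0-1 point. The optimum is therefore multiplied by exactly $W^q$, and the gap is unchanged.
\end{proof}

\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:samp}]
Draw $m\log D$ bits from a distribution in which every non-empty parity has bias at most $2^{-4k}$. This takes polynomial time and $O(k+\log m)=O(k)$ coins~\cite{NN}. Put $i$ in $T$ if the $i$th group of $\log D$ bits is zero. The indicator of the event $I\subseteq T$ has Fourier $\ell_1$-norm one, so $T$ is a sampler.

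Now let $T$ be any sampler. Put $M=3M_j\ge kD^2$ and $r=\lceil k/\log D\rceil$, and let $Y=|B\cap T|-|B|/D$. Suppose first that the points were included independently with probability $1/D$. Since $|B|/D\le M/D$ and $r\le M/D$, Bernstein's inequality would give $\E Y^{2r}\le(CrM/D)^r$ for an absolute constant $C$.

The power $Y^{2r}$ is a linear combination of indicators of events $I\subseteq T$, with coefficients of total absolute value at most $(2M)^{2r}$. So for a sampler,
\[
\E Y^{2r}\le(CrM/D)^r+2^{-4k}(2M)^{2r}.
\]
By Markov's inequality and $r\le k\le M/D^2$,
\[
\mPr\bigl[|Y|>MD^{-5/4}\bigr]\le(CD^{-1/2})^r+2^{-4k}(2D^{5/4})^{2r}.
\]
For large $D$, the first term is at most $D^{-r/3}\le2^{-k/3}$, and the second is at most $2^{-4k}D^{3r}\le D^32^{-k}$. Since $MD^{-5/4}=3D^{-1/4}M_{j+1}$, the lemma follows.
\end{proof}

\end{document}
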